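# Exact Slopes of the Approximate and Robust Simple Regrets in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A testbed for noisy optimization needs a score that only improves during a run, so that it can record when a target is reached. The Approximate Simple Regret and the Robust Simple Regret are two such scores. They are known to overrate random search, as well as algorithms altered to exploit them. We ask what they report for an ordinary, unaltered stochastic gradient algorithm.

For Fabian's algorithm with power-law gains on smooth strongly convex functions, we find the exact almost sure log-log slopes of both regrets, in every dimension and for every window exponent. There is one exception. In dimension two with the usual gain $a/n$, the slope can fail to converge: it tends in law to an explicit non-degenerate random variable, and along a single run its limit points fill an interval. These results determine how long the window of the Robust Simple Regret must be, and they correct a published formula in dimension one. We also give a non-increasing regret that has the slope of the Simple Regret on every convergent run.

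## 1 Introduction

The quality of a noisy optimization algorithm is usually summarized by the rate at which a *regret* decreases. The algorithm produces *search points*, which it evaluates, and *recommendations*, which are its guesses of the optimum. The *Simple Regret* ($SR$) is the excess fitness of the current recommendation. It goes up and down, which is inconvenient for benchmarking.

Astete-Morales, Cauwet and Teytaud [1] studied two non-increasing substitutes that originate in the Bbob/Coco testbed. The *Approximate Simple Regret* ($ASR$) keeps the best search point so far. The *Robust Simple Regret* ($RSR$) keeps the best precision that the recommendations have maintained throughout a window of polylogarithmic length. They showed that these scores can be too favourable to random search, and to algorithms that add useless offspring or repeat their search points. For Fabian's algorithm [4], they reported that $RSR$ has the same slope as $SR$, and that $ASR$ is no better.

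However, the iterates of such an algorithm wander around the optimum, and sometimes pass very close to it by chance. A best-so-far score remembers these passages. How much of the measured rate is due to them, and how long a window removes them?

The classical theory describes the typical error [5] and bounds the error from above along the run [4, 8, 10]. Worst-case lower bounds for the best iterate, such as those of Drori and Shamir [2], choose the objective according to the budget. We need the *smallest* error along one run on one fixed function, which to our knowledge has not been determined. We show that chance often changes the exponent, and that in the plane it can make the exponent random.

## 2 Framework and Regrets

This section defines the problem and the regrets, and ends with a result that holds for all algorithms.

### 2.1 The noisy problem

The fitness function $F:\mathbb R^d\to\mathbb R$ has a uniformly continuous Hessian, with $\lambda I\preceq\nabla^2F\preceq\mu I$ and $\lambda>0$. Its optimum is $x^*$, and $H=\nabla^2F(x^*)$. An evaluation at $x$ returns $f(x)=F(x)+\mathcal N$, where $\mathcal N$ is a fresh standard Gaussian variable. The main example is the noisy sphere, $F(x)=|x-x^*|^2$.

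### 2.2 Regrets, windows and slopes

Let $\tilde x_n$ be the recommendation at iteration $n$. Following [1], set
$$SR_n=F(\tilde x_n)-F(x^*),\qquad RSR_n=\min_{k\le n}\ \max_{k-g(k)<j\le k}SR_j ,$$
where the *window* $g(k)$ is an integer between $1$ and $k$. Let $ASR_n$ be the minimum of $F(x)-F(x^*)$ over the search points of the first $n$ iterations. Our iterations have constant cost, so counting evaluations instead would change none of the limits below.

For a regret $R$, the *measured slope* and the *slope* are
$$\hat s_n(R)=\frac{\log R_n}{\log n},\qquad s(R)=\limsup_{n\to\infty}\hat s_n(R).$$

### 2.3 General results: no window suits every run

The conclusion of [1] leaves open whether some substitute for $SR$ always shows the same rate. No choice of window achieves this, but extrapolating each past regret along its own slope does. Define the *Extrapolated Simple Regret*
$$ESR_n=\min_{3\le k\le n}\ \max\Big\{e^{-\sqrt k},\ \max_{\log k\le j\le k}SR_j^{\,\log k/\log j}\Big\}.$$
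It is non-increasing and depends only on $SR_1,\dots,SR_n$.

**Proposition 1.** *(a) For every window $g$, some positive sequence $(SR_n)$ bounded by $1$ has $s(RSR)\ne s(SR)$.*

*(b) Every positive sequence has $s(ESR)=\min\{s(SR),0\}$.*

*Proof.* (a) Let $h(n)=\max_{k\le n}(k-g(k))$. The sequence $SR_j=1/j$ has $RSR_n=1/(1+h(n))$, so it is a counterexample unless $h(n)=n^{1-o(1)}$. In that case, reset $SR_j$ to $1$ at the indices $j=2^{2^i}$, which gives $s(SR)=0$. The windows attaining $h(n)$ and $h(h(n))$ are disjoint and lie in $(n^{1-o(1)},n]$. For large $n$, one of them contains no reset index. Hence $s(RSR)\le-1$.

(b) Put $\sigma_j=\hat s_j(SR)$ and $\sigma_k^*=\max_{\log k\le j\le k}\sigma_j$. The $k$-th term of the minimum is $\max\{e^{-\sqrt k},k^{\sigma^*_k}\}$. Taking $k=n$ gives $s(ESR)\le s(SR)$, and monotonicity gives $s(ESR)\le0$.

Conversely, take $j$ large and $n=\lfloor e^j\rfloor$. The terms with $k<j$ are at least $e^{-\sqrt j}=n^{-o(1)}$. Those with $j\le k\le n$ are at least $k^{\sigma_j}\ge n^{\min(\sigma_j,0)}$. Take the upper limit in $j$. ∎

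The sequence in (a) is artificial. We now turn to the runs of a standard algorithm.

## 3 Fabian's Algorithm

Fix an integer $\ell\ge1$, written $s/2$ in [1]. Let $v\in\mathbb R^\ell$ solve $\sum_jv_j/j=\frac12$ and $\sum_jv_j/j^{2i-1}=0$ for $2\le i\le\ell$. The case $\ell=1$ is the Kiefer–Wolfowitz algorithm.

> **Algorithm 1 (Fabian [4]).** Parameters: $a,c,\alpha,\gamma>0$. Draw $\tilde x_1$ uniformly in $[0,1]^d$. For $k=1,2,\dots$:
>
> 1. Set $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$.
> 2. For $i=1,\dots,d$, compute $\hat G_i=c_k^{-1}\sum_{j\le\ell}v_j\big(f(\tilde x_k+\tfrac{c_k}je_i)-f(\tilde x_k-\tfrac{c_k}je_i)\big)$.
> 3. Recommend $\tilde x_{k+1}=\tilde x_k-a_k\hat G$.

Let $G_k(x)$ be the vector that step 2 would produce at $x$ without noise, and put
$$\beta=\alpha/2-\gamma .$$
From now on we assume the following.

- **Gains.** $0<\alpha\le1$ and $0<\gamma<\alpha/2$. If $\alpha=1$, then $a\lambda>\beta$.
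- **Bias.** The limit $m=\lim_k c\,k^\beta G_k(x^*)/(\sqrt2|v|)$ exists in $\mathbb R^d$.
- **Window.** Either $g\equiv1$, in which case we put $\theta=0$, or $g(k)\to\infty$, $g(k)\le\lceil k/2\rceil$ and $\log g(k)/\log k\to\theta\in[0,1]$.

The second assumption says that the finite-difference bias does not dominate the noise. It holds with $m=0$ for every quadratic. If $F$ is of class $C^{2\ell+1}$, Taylor's formula shows that it holds when $2\ell\gamma\ge\beta$, with $m=0$ if the inequality is strict. This covers Fabian's optimal tuning $\alpha=1$, $\gamma=1/(4\ell+2)$. The polylogarithmic windows of [1] have $\theta=0$.

The typical distance to the optimum is $n^{-\beta}$ [5]. The further gain due to chance will be the exponent $\Gamma$, defined by
$$\Gamma_0=\begin{cases}2/d&\text{if } g\equiv1,\\ (\alpha-\theta)_+&\text{if } g\to\infty,\end{cases}\qquad\quad
\Gamma=\begin{cases}\Gamma_0&\text{if } d\le2,\\ \min\Big\{\Gamma_0,\ \dfrac{2(1-\alpha)}{d-2}\Big\}&\text{if } d\ge3.\end{cases}$$

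### 3.1 Robust Simple Regret: $s(RSR)=s(SR)-\Gamma$

**Theorem 1.** *Almost surely, $s(SR)=-2\beta$ and all limit points of $\hat s_n(RSR)$ lie in $[-2\beta-\Gamma,-2\beta]$. If $(d,\alpha)\neq(2,1)$, then almost surely*
$$\hat s_n(RSR)\longrightarrow-2\beta-\Gamma .$$

The proofs of all three theorems are in the supplementary material.

**Remark 1.** The algorithm forgets its position in about $n^\alpha$ iterations, so it makes about $n^{1-\alpha}$ independent attempts. For $d\ge3$, an attempt comes within a fraction $r$ of the typical distance with probability at most of order $r^{d-2}$. This explains the second term in $\Gamma$, and it is the mechanism behind the rate of escape of Dvoretzky and Erdős [3]. The term $\Gamma_0$ comes from the discreteness of the path and from the distance travelled during one window.

### 3.2 Approximate Simple Regret: a jump at $\gamma=\alpha/4$

The search points lie at distance of order $n^{-\gamma}$ from the recommendation. They can reach the optimum only if the recommendation fluctuates at least that much.

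**Theorem 2.** *If $\gamma<\alpha/4$, then $\hat s_n(ASR)\to-2\gamma$ almost surely. If $\gamma\ge\alpha/4$ and $(d,\alpha)\ne(2,1)$, then $\hat s_n(ASR)\to-2\beta-\Gamma$ almost surely, where $\Gamma$ is computed for $g\equiv1$.*

**Remark 2.** For $\alpha=1$, Theorem 5 of [1] states that $s(ASR)=-\min(2\beta,2\gamma)$, and Table 1 of [1] states that $s(RSR)=s(SR)$. The argument for the former uses an upper bound on $|\tilde x_n-x^*|$ as if it were also a lower bound. Under our assumptions both statements hold for $d\ge2$, although for $d=2$ they may hold only as upper limits (Section 4). Both fail for $d=1$. With $\gamma=1/4$ and a polylogarithmic window, the slopes of $ASR$ and $RSR$ are $-5/2$ and $-3/2$, instead of $-1/2$.

**Remark 3.** Chance can reverse the ranking of two tunings. On the sphere with $d=3$, the tuning $\alpha=2/3$, $\gamma=1/6$ has $s(SR)=-1/3$ and $s(ASR)=-1$. The better tuning $\alpha=1$, $\gamma=1/4$ has $s(SR)=s(ASR)=-1/2$.

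## 4 Dimension Two

The remaining case, $d=2$ and $\alpha=1$, is the setting of the experiments in [1]. Spitzer [11] showed that planar Brownian motion hits a disc of small radius $r$ in bounded time with probability of order $1/\log(1/r)$. Random logarithmic exponents for planar walks go back to Erdős and Taylor [6]. Here the algorithm makes about $\log n$ attempts, and each gains a power of $n$ with probability of order $1/\log n$. The number of successes therefore stays random.

### 4.1 The measured slope is a random variable

Put
$$A=aH-\beta I,\qquad \kappa=\sqrt{\det A}\;e^{-\langle m,A^{-1}m\rangle}.$$
On the sphere, $\kappa=2a-\beta$.

**Theorem 3.** *Let $d=2$ and $\alpha=1$.*

*(a) If $\theta<1$, then for $2\beta<x<2\beta+1-\theta$,*
$$\mathbb P\big(-\hat s_n(RSR)\le x\big)\longrightarrow\left[\Big(1+\frac{2\beta}{1-\theta}\Big)\Big(1-\frac{2\beta}x\Big)\right]^{\kappa/\beta}. \tag{1}$$
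*Almost surely, the set of limit points of $\hat s_n(RSR)$ is the whole interval $[-2\beta-1+\theta,\,-2\beta]$.*

*(b) If $\gamma>1/4$, let $\nu=4\ell$ be the number of search points per iteration, and let*
$$\Delta_z(u)=\frac z\nu+\Big(1-\frac1\nu\Big)\min(z,\gamma u)-\beta u. \tag{2}$$
*Then for $\beta<z<\beta+\frac12$,*
$$\mathbb P\big(-\hat s_n(ASR)\le2z\big)\longrightarrow\exp\Big(-\kappa\int_{z/(\beta+1/2)}^1\frac{du}{\Delta_z(u)}\Big).$$
*Almost surely, the set of limit points of $\hat s_n(ASR)$ is $[-2\beta-1,-2\beta]$. For $\gamma=1/4$ the same holds with another constant $\kappa>0$, given in the proof.*

Theorems 1 and 3 together settle the length of the window.

**Corollary 1.** *The measured slope of $RSR$ converges almost surely to $s(SR)$ if and only if $\theta\ge\alpha$, or $\alpha=1$ and $d\ge3$.*

### 4.2 Numerical values

The experiments of [1] use the sphere with $\gamma=0.01$, so that $s(SR)=-0.98$. Take $a=1$ for illustration, with a polylogarithmic window. By (1), the limit law of $\hat s_n(RSR)$ has median $-1.64$, and its central 80% lies between $-1.91$ and $-1.29$. This spread remains however large the budget is.

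## 5 Conclusion

Table 1 gives the amount by which each substitute overstates the exponent of the Simple Regret.

| | $ASR$, for $\gamma\ge\alpha/4$ | $RSR$, for $g\to\infty$ and $\theta<1$ | Convergence |
|---|---|---|---|
| $d=1$ | $2$ | $(\alpha-\theta)_+$ | a.s. |
| $d=2$, $\alpha<1$ | $1$ | $(\alpha-\theta)_+$ | a.s. |
| $d=2$, $\alpha=1$ | random in $(0,1)$ | random in $(0,1-\theta)$ | in law only |
| $d\ge3$ | $\min\{\frac2d,\frac{2(1-\alpha)}{d-2}\}$ | $\min\{(\alpha-\theta)_+,\frac{2(1-\alpha)}{d-2}\}$ | a.s. |

*Table 1. Limit of $s(SR)-\hat s_n(R)$ for Algorithm 1. All entries are proved.*

**Windows.** Unless $\alpha=1$ and $d\ge3$, the window must be as long as $1/a_n$, up to a factor $n^{o(1)}$. The choice $g(k)=\lceil k/2\rceil$ works for every tuning considered here. So does $ESR$: the proof of Theorem 1 shows that its measured slope converges to $s(SR)$. It forgets early errors very slowly, however, so the half window is the more practical choice.

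**Stochastic gradient descent.** The proofs use only the recursion (3)–(4) below. Theorems 1 and 3(a) therefore also hold for $\tilde x_{k+1}=\tilde x_k-a_k(\nabla F(\tilde x_k)+Z_k)$ with standard Gaussian $Z_k$, taking $\gamma=0$ and $m=0$. With $g\equiv1$, they give the exact slope of its best iterate.

**Further work.** We have not treated non-Gaussian noise, a dominating bias, or averaged recommendations.

## Supplementary material

The letter $C$ denotes positive constants that may change from line to line. They may depend on fixed parameters, but not on the indices $k,K,n$ or the radius $r$. The symbol $\asymp$ means equality up to such constants, and $\mathcal F_k$ is the history up to $\tilde x_k$.

### A. Rescaling

Take $x^*=0$ and $\omega=\sqrt2\,a|v|/c$. The noise in $\hat G$ is Gaussian with covariance $2|v|^2c_k^{-2}I$. Hence $Y_k=(k-1)^\beta\tilde x_k/\omega$ satisfies, for $k\ge2$,
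$$Y_{k+1}=Y_k+\eta_kb_k(Y_k)+\sqrt{\eta_k}\,Z_k,\qquad\eta_k=k^{-\alpha}, \tag{3}$$
where the $Z_k$ are independent standard Gaussian vectors and
$$b_k(y)=k^\alpha\Big(\big(\tfrac k{k-1}\big)^\beta-1\Big)y-\frac a\omega k^\beta\,G_k\big(\omega(k-1)^{-\beta}y\big).$$

The $i$-th coordinate of $G_k(x)$ is $\sum_jv_j\int_{-1/j}^{1/j}\partial_iF(x+c_kte_i)\,dt$, and $\sum_j2v_j/j=1$. So the Jacobian of $G_k$ converges uniformly to $\nabla^2F$. With the assumptions on the gains and the bias, this gives, for $k$ at least some $k_0$,
$$|b_k(y)|\le C(1+|y|),\qquad\langle y,b_k(y)\rangle\le C-|y|^2/C,\qquad b_k(y)\to b(y):=-Ay-m. \tag{4}$$
The convergence is locally uniform, and $A=aH-\beta\mathbf 1_{\{\alpha=1\}}I$ is positive definite. We take $k_0$ large and condition on $\mathcal F_{k_0}$.

Put $D_k=\max_{k-g(k)<j\le k}|Y_j|$. The window lies in $(k/2,k]$, so for $k\ge4$,
$$\max_{k-g(k)<j\le k}SR_j\asymp k^{-2\beta}D_k^2. \tag{5}$$
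Almost surely no recommendation or search point equals $x^*$. Finitely many initial terms can therefore be ignored in $RSR_n$ and $ASR_n$.

### B. Comparison with a random walk

**Lemma 1.** *There is $\rho>0$ such that*
$$\mathbb E\big[|Y_{k+1}|^2\mid\mathcal F_k\big]\le(1-\rho\eta_k)|Y_k|^2+C\eta_k\qquad\text{and}\qquad\sup_k\mathbb E\,e^{\rho|Y_k|^2/4}<\infty .$$
*In particular, $|Y_k|=O(\sqrt{\log k})$ almost surely.*

*Proof.* Write $\eta=\eta_k$ and $y'=y+\eta b_k(y)$. By (4), $|y'|^2\le(1-\rho\eta)|y|^2+C\eta$ for some $\rho\in(0,1)$. This gives the first claim. With $t=\rho/4$,
$$\mathbb E\,e^{t|y'+\sqrt\eta Z|^2}=(1-2t\eta)^{-d/2}e^{t|y'|^2/(1-2t\eta)}\le e^{t|y|^2}e^{\eta(C-t\rho|y|^2/2)}.$$
Separating large and bounded $|y|$ shows that the right side is at most $(1-\eta/2)e^{t|y|^2}+C\eta$. This gives the second claim. The last one follows from Markov's inequality and the Borel–Cantelli lemma. ∎

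Fix $\tau\in(0,1/10]$. The *block* starting at $K$ is $\{K,\dots,K+2N\}$, where $N=\lfloor\tau K^\alpha\rfloor$. Its *second half* starts at $K+N$. On a block $\eta_k\asymp1/N$, and for large $K$ its $2N$ steps satisfy $\tau\le\sum\eta_k\le2\tau$. Every large index lies in the second half of some block.

Let $Q_y$ be the law, on the block, of the walk $W_K=y$, $W_{k+1}=W_k+\sqrt{\eta_k}Z_k$.

**Lemma 2.** *For every $\delta\in(0,1)$ there is $\tau$ such that, for large $K$ and every event $E$ determined by the path on the block,*
$$\mathbb P(E)\le C\sup_yQ_y(E)^{1-\delta},\qquad\mathbb P(E\mid Y_K=y)\ge Q_y(E)^{1+\delta}/C_R\quad\text{for }|y|\le R .$$

*Proof.* Let $\mathcal V=\sum\eta_k|b_k(W_k)|^2$ and $\mathcal M=\sum\langle b_k(W_k),W_{k+1}-W_k\rangle$. Given $Y_K=y$, the path of $Y$ has density $\Lambda=e^{\mathcal M-\mathcal V/2}$ with respect to $Q_y$.

For real $\zeta$, the variable $e^{2\zeta\mathcal M-2\zeta^2\mathcal V}$ has mean $1$ under $Q_y$. By the Cauchy–Schwarz inequality,
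$$\mathbb E_{Q_y}\Lambda^\zeta\le\big(\mathbb E_{Q_y}e^{(2\zeta^2-\zeta)\mathcal V}\big)^{1/2}.$$
By (4), $\mathcal V\le C\tau(1+|y|^2+\max_k|W_k-y|^2)$ with $C$ independent of $\tau$, and the maximum has Gaussian tails uniformly in $\tau$ and $K$. For small $\tau$ we therefore have $\mathbb E_{Q_y}\Lambda^{\pm1/\delta}\le Ce^{\rho|y|^2/4}$.

Write $\mathbb P_y=\mathbb P(\cdot\mid Y_K=y)$. Hölder's inequality gives
$$\mathbb P_y(E)\le\big(\mathbb E_{Q_y}\Lambda^{1/\delta}\big)^\delta Q_y(E)^{1-\delta},\qquad Q_y(E)^{1+\delta}\le\mathbb P_y(E)\big(\mathbb E_{Q_y}\Lambda^{-1/\delta}\big)^\delta .$$
The second inequality is the lower bound. Integrating the first with Lemma 1 gives the upper bound. ∎

In the second half of a block, $W_k$ has a bounded density. So for each $\delta\in(0,1)$, all large $k$ and all $r>0$,
$$\mathbb P(|Y_k|\le r)\le Cr^{d(1-\delta)}. \tag{6}$$

**Lemma 3.** *For every $\varepsilon>0$, almost surely $D_k\ge k^{-\Gamma/2-\varepsilon}$ for all large $k$.*

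*Proof.* We prove one bound for each term in $\Gamma$.

(i) By (6) with small $\delta$ and the Borel–Cantelli lemma, eventually $|Y_k|\ge k^{-1/d-\varepsilon}$.

(ii) Let $d\ge3$. Brownian motion started at $y$ hits the ball of radius $r$ about $0$ with probability $\min\{1,(r/|y|)^{d-2}\}$ [7, Chapter 3]. The walk is a sampled Brownian motion, and $W_{K+N}$ has a bounded density. So the walk visits this ball during the second half of the block with probability at most $Cr^{d-2}$.

Cover $[n,2n]$ by $O(n^{1-\alpha})$ second halves, and take $r=n^{-(1-\alpha)/(d-2)-\varepsilon}$. By Lemma 2, $Y$ visits the ball during $[n,2n]$ with probability at most $Cn^{1-\alpha}r^{(d-2)(1-\delta)}$. For small $\delta$ this is a negative power of $n$, hence summable over powers of $2$. So eventually $|Y_k|\ge k^{-(1-\alpha)/(d-2)-\varepsilon}$.

(iii) Let $g\to\infty$. Put $\theta'=\min(\theta,\alpha)$, $r=k^{-(\alpha-\theta')/2-\varepsilon}$ and $j_0=\lceil k^{\theta'-\varepsilon}\rceil$. Fix an integer $J$. For large $k$, the indices $k,k-j_0,\dots,k-Jj_0$ lie in the window of $k$ and in a single block.

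Between consecutive ones, the increments of the walk are independent, with density at most $C(j_0k^{-\alpha})^{-d/2}$. So the walk is in the ball of radius $r$ at all these indices with probability at most $(Ck^{-d\varepsilon/2})^J$. By Lemma 2 with $\delta=1/2$ and $J$ large, $\mathbb P(D_k\le r)$ is summable. ∎

**Lemma 4.** *Let $0<r\le1/2$, and let $w$ be a positive integer with $w=1$ or $w\le Nr^2$. Let $E$ be the event that the path lies in the ball of radius $r$ at $w$ consecutive indices of the block. Put $\chi_1=1$, $\chi_2=1/\log K$, and $\chi_d=r^{d-2}$ for $d\ge3$. Then, for $|y|\le R$ and large $K$,*
$$Q_y(E)\ge\min\{Nr^d,\chi_d\}/C_R .$$

*Proof.* Let $J$ count the indices $k\in[K+N,K+3N/2]$ with $|W_k|\le r/2$. At these indices the density of $W_k$ is bounded above and below on the unit ball, so $\mathbb EJ\asymp Nr^d$. Given a visit, the expected number of later visits is at most
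$$C\sum_{j=1}^N\min\{1,(Nr^2/j)^{d/2}\}\le CNr^d/\chi_d .$$
Thus $\mathbb EJ^2\le C(1+Nr^d/\chi_d)\,\mathbb EJ$, and
$$Q_y(J>0)\ge(\mathbb EJ)^2/\mathbb EJ^2\ge\min\{Nr^d,\chi_d\}/C_R .$$
The $w-1$ steps after the first visit lie in the block and have total variance at most $r^2$ per coordinate. With probability bounded below, the walk stays within $r/2$ of its position at that visit during these steps. ∎

### C. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Lemmas 1 and 3 give $k^{-\Gamma/2-o(1)}\le D_k\le k^{o(1)}$ almost surely. By (5), this locates the limit points and settles the case $\Gamma=0$.

The window $\lceil k/2\rceil$ has $\Gamma=0$, so $\max_{k/2<j\le k}SR_j=k^{-2\beta+o(1)}$. Hence $s(SR)=-2\beta$. It also follows that $\sigma_k^*\to-2\beta$ in Proposition 1, and so $\hat s_n(ESR)\to-2\beta$.

Now let $\Gamma>0$ and $(d,\alpha)\ne(2,1)$, so that $\alpha<1$ or $d=1$. Fix $0<\xi<\Gamma/2$. Then $d\xi<1$. This is immediate if $g\equiv1$, and otherwise follows by adding $2\xi<\alpha$ and $(d-2)\xi\le1-\alpha$.

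Call a block *successful* if the event of Lemma 4 occurs with $r=K^{-\xi}$ and $w$ the maximum of $g$ on the block. The lemma applies for large $K$: if $g\to\infty$, then $w=K^{\theta+o(1)}$, $Nr^2\asymp K^{\alpha-2\xi}$ and $\theta<\alpha-2\xi$. A successful block contains an index $k$ with $D_k\le K^{-\xi}$.

*Many blocks rarely all fail.* Consider $M$ blocks, each starting where the previous one ends. Let $V_i$ be $|Y|^2$ at the start of block $i$. By Lemma 1, there are $\rho_1,C_1>0$ such that the conditional mean of $V_{i+1}$ is at most $(1-2\rho_1)V_i+C_1$.

Set $R^2=C_1/\rho_1$. Suppose that block $i$ succeeds with conditional probability at least $p$ whenever $V_i\le R^2$, and put $U_i=2C_1+pV_i$. The conditional mean of $U_{i+1}\mathbf 1_{\{\text{block }i\text{ fails}\}}$ is at most
$$U_i-p(C_1+2\rho_1V_i)\ \text{ if }V_i\le R^2,\qquad U_i-p\rho_1V_i\ \text{ if }V_i>R^2 .$$
Both bounds are at most $(1-p/C)U_i$. Since $U_i\ge2C_1$ and $\mathbb EU_1\le C$,
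$$\mathbb P(\text{all }M\text{ blocks fail})\le Ce^{-pM/C}. \tag{7}$$

*Case $\alpha<1$.* The interval $[n/2,n]$ contains $M\asymp n^{1-\alpha}$ blocks. Lemmas 2 and 4 allow
$$p=C^{-1}\min\{n^{\alpha-d\xi},\ n^{-(d-2)_+\xi}/\log n\}^{1+\delta}.$$
Both $1-d\xi$ and $1-\alpha-(d-2)_+\xi$ are positive. So for small $\delta$, $pM$ exceeds a positive power of $n$.

*Case $\alpha=d=1$.* Here $Nr\to\infty$, so $p$ can be taken constant. For fixed $\varepsilon\in(0,1)$, the interval $[n^{1-\varepsilon},n]$ contains $M\asymp\log n$ blocks.

In both cases (7) is summable over powers of $2$. By (5) and monotonicity, almost surely $RSR_n\le Cn^{-(1-\varepsilon)(2\beta+2\xi)}$ for all large $n$. Let $\varepsilon\downarrow0$ and $\xi\uparrow\Gamma/2$. ∎

**Proof of Theorem 2.** After rescaling, the $\nu=2d\ell$ search points of iteration $k$ are $Y_k^{(i)}=Y_k+q_k^{(i)}$. The shifts $q_k^{(i)}$ are $(k-1)^\beta k^{-\gamma}$ times distinct fixed non-zero vectors.

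If $\gamma<\alpha/4$, then $\gamma<\beta$. By Lemma 1 the shifts dominate $Y_k$, so $ASR_n=n^{-2\gamma+o(1)}$.

If $\gamma\ge\alpha/4$, then $q_k^{(i)}$ has a limit $q^{(i)}$, which is zero unless $\gamma=\alpha/4$. Moreover $q_{k+1}^{(i)}-q_k^{(i)}=o(\eta_k)$. So $Y^{(i)}$ satisfies (3) and (4), with limiting drift $b(\cdot-q^{(i)})$. Apply the proof of Theorem 1 with $g\equiv1$ to each of these finitely many processes. ∎

### D. Proof of Theorem 3

Let $d=2$ and $\alpha=1$. The Ornstein–Uhlenbeck process $dX_t=b(X_t)\,dt+dB_t$ is ergodic, with stationary density
$$\varphi(y)=\pi^{-1}\sqrt{\det A}\,\exp\big(-\langle y+A^{-1}m,\,A(y+A^{-1}m)\rangle\big).$$
Note that $\kappa=\pi\varphi(0)$. The next lemma is a logarithmic average of the kind studied in [9], for a function that is singular at the origin.

**Lemma 5.** *Let $\psi_k=\langle b_k(Y_k),Y_k\rangle/|Y_k|^2$. With sums starting at a fixed large index,*
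$$\mathbb E\max_{l\le n}\Big|\sum_{k\le l}\frac{\psi_k+\pi\varphi(0)}k\Big|=o(\log n).$$

*Proof.* Let $\psi(y)=\langle b(y),y\rangle/|y|^2$. Since $b\varphi=\frac12\nabla\varphi$, polar coordinates give
$$\int\psi\varphi=\frac12\int_0^{2\pi}\!\!\int_0^\infty\partial_r\varphi\,dr\,d\vartheta=-\pi\varphi(0).$$

Put $t_k=\sum_{j<k}1/j$, realize $\sqrt{\eta_k}Z_k$ as $B_{t_{k+1}}-B_{t_k}$, and take $X$ stationary. The difference $\Xi_k=Y_k-X_{t_k}$ satisfies
$$\Xi_{k+1}=(I-\eta_kA)\Xi_k+\eta_k(b_k-b)(Y_k)+\int_{t_k}^{t_{k+1}}A(X_t-X_{t_k})\,dt .$$
By (4) and Lemma 1, $\mathbb E|\Xi_{k+1}|\le(1-\eta_k/C)\,\mathbb E|\Xi_k|+o(\eta_k)$. Hence $\mathbb E|\Xi_k|\to0$.

We have $|\psi_k|\le C(1+1/|Y_k|)$, so $\psi_k$ is bounded in $L^{3/2}$ by (6). The same is true of $\psi(X_t)$. As $\psi$ is continuous away from $0$, uniform integrability gives
$$\sup_{t_k\le t\le t_{k+1}}\mathbb E|\psi_k-\psi(X_t)|\to0 .$$
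So the sums can be replaced by $\int_0^{t_{l+1}}(\psi(X_t)+\pi\varphi(0))\,dt$, at an expected cost $o(\log n)$ for the maximum. By the ergodic theorem, the largest absolute value of these integrals, divided by $\log n$, tends to $0$ almost surely. It is bounded in $L^{3/2}$, so it also tends to $0$ in mean. ∎

We treat (a) and (b) together.

- In case (a), let $\nu=1$, $Y^{(1)}=Y$, $h=(1-\theta)/2$ and $R_n=RSR_n$.
- In case (b), let the $Y^{(i)}$ be the rescaled search points, $h=1/2$, $R_n=ASR_n$ and $D_k=\min_i|Y_k^{(i)}|$.

In both cases $\Delta_z$ is given by (2), and
$$\kappa=\frac\pi\nu\sum_i\varphi(-q^{(i)}),$$
with $q^{(1)}=0$ in case (a). This is the constant of Section 4.1, except in case (b) with $\gamma=1/4$.

**Lemma 6.** *Fix $z\in(\beta,\beta+h)$, $u_1\in(z/(\beta+h),1)$ and $C_0>0$. Let $r_k=C_0k^\beta n^{-z}$, and let $T$ be the first $k\ge n^{u_1}$ with $\min_i|Y_k^{(i)}|\le r_k$. Then, for $u_1<u\le1$,*
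$$\mathbb P(T>n^u)\longrightarrow\exp\Big(-\kappa\int_{u_1}^u\frac{dt}{\Delta_z(t)}\Big).$$

*Proof.* Put $L=\log n$, $k_1=\lceil n^{u_1}\rceil$ and $\varepsilon_1=\beta+h-z/u_1\in(0,h)$. For $k\ge k_1$,
$$r_k\ge C_0k^{-h+\varepsilon_1}\ge C_0k^{-1/2+\varepsilon_1}. \tag{8}$$
The function $\Delta_z$ is continuous and positive on $[u_1,1]$. We use the potential
$$\Phi_k=\frac1\nu\sum_i\log|Y_k^{(i)}| ,$$
which is bounded in $L^2$ by Lemma 1 and (6).

*Step 1: drift before $T$.* Let $|y|>r_k$ and $y'=y+\eta_kb_k(y)$. By (4) and (8), $|y'-y|/|y|\le Ck^{-1/2-\varepsilon_1}$. The mean of $\log|\cdot|$ over the circle with centre $y'$ and radius $t$ is $\log\max(|y'|,t)$. Therefore
$$\mathbb E\log|y'+\sqrt{\eta_k}Z|=\mathbb E\log\max\big(|y'|,\sqrt{\eta_k}|Z|\big)=\log|y|+\frac{\langle b_k(y),y\rangle}{k|y|^2}+O(k^{-1-2\varepsilon_1}).$$
The second equality uses Taylor's formula and the Gaussian tail, since $|y'|/\sqrt{\eta_k}\ge k^{\varepsilon_1}/C$. The errors are summable.

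Apply this estimate and Lemma 5 to each $Y^{(i)}$. With $\Theta=(\log T)/L$ and $l=\lfloor n^u\rfloor$, optional stopping gives
$$\mathbb E\,\Phi_{T\wedge l}=-\kappa L\,\mathbb E[\Theta\wedge u-u_1]+o(L). \tag{9}$$

*Step 2: value at $T$.* Suppose that $k_1<T\le n$ and that $|Z_k|\le k^{\varepsilon_1/2}$ for all $k\ge k_1$. By (8), the last step changes each $|Y^{(i)}|$ by a factor $1+o(1)$. So the nearest point has norm in $[r_T/2,r_T]$.

In case (b), the mutual distances of the points are of order $T^{\beta-\gamma}$. The other $\nu-1$ points thus have norm of order $\max(r_T,T^{\beta-\gamma})$. In both cases,
$$\Phi_T=-L\Delta_z(\Theta)+O(1).$$

The excluded events are negligible. The event $T=k_1$ has probability $o(1)$ by (6), and $\Phi_{k_1}$ is bounded in $L^2$. The bound on the $Z_k$ fails with probability smaller than any power of $n$, while $\mathbb E\max_{k_1\le k\le n}\Phi_k^2\le Cn$. Finally, $\mathbb E[\Phi_l;\,T>l]=O(1)$. So (9) becomes
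$$\mathbb E\big[\Delta_z(\Theta);\,\Theta\le u\big]=\kappa\int_{u_1}^u\mathbb P(\Theta>t)\,dt+o(1). \tag{10}$$

*Step 3: the limit.* Let $\Theta_\infty$ be a subsequential limit in law of $\Theta$ in $[u_1,\infty]$. It satisfies (10) without error at its continuity points $u<1$. So on $[u_1,1)$ its law has density $\kappa\,\mathbb P(\Theta_\infty>t)/\Delta_z(t)$. Solving this linear equation proves the claim for $u<1$. By (10), $\limsup_n\mathbb P(u<\Theta\le1)\le C(1-u)$, which extends the claim to $u=1$. ∎

**Proof of Theorem 3.** Fix $z\in(\beta,\beta+h)$ and put $u_0=z/(\beta+h)$. We show that
$$\mathbb P(R_n>n^{-2z})\longrightarrow P(z):=\exp\Big(-\kappa\int_{u_0}^1\frac{du}{\Delta_z(u)}\Big). \tag{11}$$
By (5) and its analogue for $ASR$, the event $R_n\le n^{-2z}$ is, up to probability $o(1)$, sandwiched between two events of the form "$D_k\le r_k$ for some $k_0\le k\le n$", with different constants $C_0$.

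*Upper bound in (11).* Take $u_0<u_1<u<1$, and suppose that $T\le n^u$. In case (b), or if $g\equiv1$, we have $D_T\le r_T$.

Otherwise we use the following bound. Almost surely, for all large $k$ and all $1\le j\le k$,
$$|Y_{k+j}-Y_k|\le\sqrt{j/k}\,\log k .$$
Indeed, the drift contributes $O((j/k)\sqrt{\log k})$ by Lemma 1. The noise is Gaussian with variance at most $j/k$ per coordinate, so a union bound and the Borel–Cantelli lemma control it.

Let $k=T+\lceil T^{\theta+\varepsilon_1}\rceil$. Since $\theta+\varepsilon_1<1$, for large $n$ we have $k\le 2T\le n$, and the window of $k$ lies in $(T,k]$. On this interval $Y$ moves by $O(T^{-h+\varepsilon_1/2}\log T)$, which is $o(r_T)$ by (8). So $D_k\le2r_k$.

With $C_0$ small, we obtain $\mathbb P(R_n>n^{-2z})\le\mathbb P(T>n^u)+o(1)$. Apply Lemma 6, then let $u_1\downarrow u_0$ and $u\uparrow1$.

*Lower bound in (11).* Take $z'\in(\beta,z)$ and $u_1\in(z'/(\beta+h),u_0)$. For $k\le n^{u_1}$ we have $r_k\le C_0k^{\beta-z/u_1}$, and $\beta-z/u_1<-h$. Also $r_k\to0$ for each fixed $k$. By Lemma 3, with probability tending to $1$, no such $k$ has $D_k\le r_k$.

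For $k\ge n^{u_1}$, the inequality $D_k\le r_k$ implies $T'\le k$, where $T'$ is the time of Lemma 6 for the parameters $(z',u_1)$. With $C_0$ large, this gives $\mathbb P(R_n>n^{-2z})\ge\mathbb P(T'>n)-o(1)$. Apply Lemma 6 and let $z'\uparrow z$. This proves (11).

*The limit laws.* The function $P$ is continuous and strictly increasing, and tends to $1$ as $z\uparrow\beta+h$. It tends to $0$ as $z\downarrow\beta$, because $\Delta_z(u)\le z-\beta u$. So it is a distribution function with support $[\beta,\beta+h]$, and (11) gives the limit in (b). For $\nu=1$,
$$\int_{u_0}^1\frac{du}{z-\beta u}=\frac1\beta\log\frac{zh}{(\beta+h)(z-\beta)},$$
which gives (1) with $x=2z$.

*The limit points.* By Lemmas 1 and 3, they lie in $[-2\beta-2h,-2\beta]$. Let $I$ be an open subinterval with rational endpoints, and let $p_I>0$ be its probability under the limit law of $\hat s_n(R)$.

The limit law does not depend on the time or the point from which (3) is started. Hence, for every $k$,
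$$\mathbb P\big(\hat s_n(R)\in I\text{ for infinitely many }n\mid\mathcal F_k\big)\ge p_I .$$
By Lévy's zero–one law, this event has probability $1$. Intersecting over the countably many intervals $I$ completes the proof. ∎
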